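# A short proof of the oracle properties of B spline variable selection for single index models

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the consistency and oracle properties stated by Li, Li and Zhang for penalized B spline estimation in a possibly misspecified single index model with mixing data. One least squares identity reduces the spline criterion to a parametric one, so the asymptotic theory of the unpenalized estimate is not needed. In addition to the original conditions, we assume that the transformed link is twice continuously differentiable. We also make the conditions on the penalty locally uniform, which they are for SCAD and hard thresholding. The earlier argument uses such conditions tacitly, and we show that the statement is false without them.

**Keywords** Single index model · B spline · SCAD · Hard thresholding · Oracle

**Mathematics Subject Classification** Primary 62G08 · Secondary 62G20

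## 1 Introduction

Least squares estimation of a single index goes back to Ichimura (1993) and Härdle et al. (1993), who used kernel smoothers. Wang and Yang (2009) used B splines in the model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad m(X)=E(Y|X),\qquad X\in R^p. \tag{1}$$

Here $m$ need not be a single index function. The target is the unit vector $\beta_0$ for which $E(Y|X'\beta)$ predicts $Y$ best.

Zero components of $\beta_0$ can be detected with the nonconcave penalties of Fan and Li (2001). Liang et al. (2010) and Peng and Huang (2011) combined these penalties with local linear smoothing, and Li et al. (2017) combined them with B splines. The proof of Li et al. (2017) takes the limiting score and Hessian of the spline criterion from Wang and Yang (2009). Most of the work lies in those results, which rest on uniform convergence rates for the spline smoother and its first two derivatives in the index.

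In this paper we prove the oracle properties directly. We need no convergence rate for the estimated link and no Hessian of the spline criterion. By Pythagoras' theorem, the criterion is a parametric sum of squares minus a quadratic form in a vector that is nearly centered at *every* index. Bernstein's inequality makes the gradient of that form negligible. Sparsity and normality then follow from one first-order equation. The argument requires a smooth transformed link and local uniformity in the conditions on the penalty, and neither can be omitted.

Comparing a profile criterion with a parametric one is an idea of Severini and Wong (1992) and, for single index models, of Härdle et al. (1993). Ichimura and Lee (2010) treat the misspecified case. Our handling of the penalty draws on Fan and Li (2001), on the use of first-order conditions in Zou (2006), and on the observation of Kim et al. (2008) that the oracle estimate is a local minimizer. Our contributions are the short reduction for splines and the counterexamples.

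Section 2 states the results and the reduction. Section 3 shows why the added conditions are needed, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Method

### 2.1 Penalized B spline estimation

Let $\{(X_i,Y_i)\}_{i=1}^n$ be a strictly stationary sample from (1), with $p\ge2$ fixed, and let $P_n$ denote the sample average. Write $\beta=\beta(\theta)=(\theta',\sqrt{1-\|\theta\|^2})'$, where $\|\theta\|\le c_0<1$. Let $F$ be the distribution function on $[-a,a]$ with density proportional to $(a^2-v^2)^{(p-1)/2}$, and put

$$U_\theta=F(X'\beta(\theta)),\quad \gamma_\theta(u)=E(Y|U_\theta=u),\quad e_\theta=Y-\gamma_\theta(U_\theta),\quad R(\theta)=Ee_\theta^2 .$$

Let $B=(B_1,\dots,B_{N+r})'$ be the B spline basis on $[0,1]$ of fixed order $r\ge3$ with $N$ equally spaced inner knots. The estimated and penalized risks are

$$R^*(\theta)=\min_w P_n[Y-w'B(U_\theta)]^2,\qquad Q(\theta)=R^*(\theta)+\sum_{j=1}^{p-1}p_{\lambda_n}(|\theta_j|). \tag{2}$$

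The penalty is nonnegative, continuous, zero at the origin and differentiable on $(0,\infty)$.

Li et al. (2017) assume the following conditions of Wang and Yang (2009).

- **(A1)** $R$ has a unique, well separated, interior minimizer $\theta_0$, and $H=\nabla^2R(\theta_0)$ is positive definite.
- **(A2)** $X$ lies in the ball $\|x\|\le a$ and has a positive $C^4$ density on that ball.
- **(A3)** $m$ is $C^4$ on the ball.
- **(A4)** $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=1$, $E(|\varepsilon|^3|X)$ is bounded, and $\sigma$ is continuous and positive on the ball.
- **(A5)** The strong mixing coefficients $\alpha(k)$ of $\{(X_i,\varepsilon_i)\}$ decay geometrically.
- **(A6)** $n^{1/6}\ll N\ll n^{1/5}(\log n)^{-2/5}$.

We add one condition.

- **(A7)** $(\theta,u)\mapsto\gamma_\theta(u)$ is $C^2$ on $\Theta\times[0,1]$ for some closed ball $\Theta$ of parameters centered at $\theta_0$.

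Partition $\theta=(\theta_I',\theta_{II}')'$ so that $\theta_{0,I}$ consists of the $s$ nonzero components of $\theta_0$ and $\theta_{0,II}=0$. Denote

$$\mathbf b=\big(\dot p_{\lambda_n}(|\theta_{0j}|)\operatorname{sign}\theta_{0j}\big)_{j\le s},\qquad \Sigma=\operatorname{diag}\big(\ddot p_{\lambda_n}(|\theta_{0j}|)\big)_{j\le s},$$

and let $a_n=\|\mathbf b\|_\infty$ and $\rho_n=n^{-1/2}+a_n$. Li et al. (2017) assume $\Sigma\to0$ and use it to bound Taylor remainders of the penalty. That use amounts to the following condition.

- **(P)** For $j\le s$, $\ddot p_{\lambda_n}(t_n)\to0$ whenever $t_n-|\theta_{0j}|$ tends to zero and is $O(\rho_n)$.

**Theorem 1** *Under (A1)–(A7) and (P), with probability tending to one $Q$ has a local minimizer $\hat\theta$ such that $\|\hat\theta-\theta_0\|=O_p(n^{-1/2}+a_n)$.*

Let $\psi_i$ be the gradient of $e_\theta^2$ at $\theta_0$ for the $i$th observation, and put $\Omega=\sum_{k=-\infty}^\infty\operatorname{Cov}(\psi_0,\psi_k)$. Let $V$ and $A$ be the leading $s\times s$ blocks of $H$ and $\Omega$.

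**Theorem 2** (Oracle properties) *Assume also that $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$, $a_n=O(n^{-1/2})$ and*

$$\liminf_{n\to\infty}\ \liminf_{t\to0+}\ \dot p_{\lambda_n}(t)/\lambda_n=c>0. \tag{3}$$

*Then the $\sqrt n$-consistent local minimizer in Theorem 1 can be chosen so that*

*(i) (Sparsity) $P(\hat\theta_{II}=0)\to1$;*

*(ii) (Asymptotic normality)*

$$\sqrt n\,(V+\Sigma)\big[\hat\theta_I-\theta_{0,I}+(V+\Sigma)^{-1}\mathbf b\big]\to_d N(0,A). \tag{4}$$

*Every $\sqrt n$-consistent local minimizer satisfies (i) and (ii) if (3) holds in the uniform form*

$$\liminf_{n\to\infty}\ \inf_{0<t\le K/\sqrt n}\dot p_{\lambda_n}(t)/\lambda_n>0\quad\text{for every }K>0. \tag{5}$$

*Remark 1* If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, the SCAD and hard thresholding penalties satisfy (P), (3) and (5), with $\mathbf b=0$ and $\Sigma=0$ for large $n$. Then (4) reads $\sqrt n(\hat\theta_I-\theta_{0,I})\to_dN(0,V^{-1}AV^{-1})$.

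*Remark 2* Li et al. (2017) describe $V$ and $A$ through the mean Hessian and the score covariance of $R^*$. These depend on $n$, so we use the limiting quantities, with the score scaled by $\sqrt n$. For independent data, $\Omega=\operatorname{Cov}(\psi_0)$.

*Remark 3* Conditions (A2) and (A3) make $\gamma_\theta(u)$ smooth for $0<u<1$. Thus (A7) concerns only the endpoints, where $F^{-1}$ has infinite slope. It requires the link to flatten there, and it holds, for instance, if $m$ is constant near each of $\pm a\beta_0$. Wang and Yang (2009) use a uniform spline bias of order $N^{-4}$, which is the rate for a link with four bounded derivatives in $u$.

### 2.2 Reduction to a parametric criterion

Let $L_n(\theta)=P_ne_\theta^2$. This is an ordinary nonlinear least squares criterion and involves no smoothing.

**Proposition 1** *Under (A1)–(A7), $R^*$ is $C^1$ on $\Theta$ with probability tending to one, and*

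$$\sup_{\theta\in\Theta}\|\nabla R^*(\theta)-\nabla L_n(\theta)\|=o_p(n^{-1/2}). \tag{6}$$

*Consequently, with $W_n=\nabla L_n(\theta_0)$, for any $\delta_n\to0$ and uniformly in $\|t\|\le\delta_n$,*

$$\nabla R^*(\theta_0+t)=W_n+Ht+o_p(n^{-1/2}+\|t\|),\qquad \sqrt n\,W_n\to_dN(0,\Omega). \tag{7}$$

The proof rests on one identity. Take any splines $g_\theta$ and put $\tilde e_\theta=Y-g_\theta(U_\theta)$. Subtracting a spline from $Y$ does not change the least squares residuals. Hence, whenever $G$ is invertible,

$$R^*(\theta)=P_n\tilde e_\theta^2-z'G^{-1}z,\qquad z=P_n[B(U_\theta)\tilde e_\theta],\quad G=P_n[B(U_\theta)B(U_\theta)']. \tag{8}$$

Now $E(e_\theta|U_\theta)=0$ for every $\theta$, whether or not the single index model is true. So if $g_\theta$ is close to $\gamma_\theta$, both $z$ and its derivatives in $\theta$ are nearly centered averages.

*Remark 4* The proof of Theorem 2, and that of Theorem 1 when $a_n\to0$, use the model only through (7). The facts that Li et al. (2017) import are the asymptotic normality of $\sqrt n\nabla R^*(\theta_0)$ and the uniform convergence of $\nabla^2R^*$. They imply (7), with $W_n=\nabla R^*(\theta_0)$, by the mean value theorem. Our proof therefore also applies whenever those facts hold, with or without (A7).

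## 3 Examples

This section shows that the added conditions cannot be dropped. It is not used in the proofs of the theorems.

### 3.1 The conditions on the penalty

Assume (A1)–(A7), $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$, $1\le s<p-1$, and that $\Omega$ is nonsingular.

First, let $\dot p_{\lambda_n}$ equal $\lambda_n$ except within $1/n$ of each $|\theta_{0j}|$, $j\le s$, where it dips smoothly to a minimum of zero at $|\theta_{0j}|$. Then $\mathbf b=0$ and $\Sigma=0$. By (7) and stationarity, a $\sqrt n$-consistent local minimizer has $\dot p_{\lambda_n}(|\hat\theta_j|)=o_p(\lambda_n)$ for $j\le s$. Hence $\hat\theta_I-\theta_{0,I}=O_p(1/n)$ and (4) fails. So $\Sigma\to0$ cannot replace (P).

Second, let $\dot p_{\lambda_n}(t)=\lambda_n(1-nt)_+$, which satisfies (P) and (3). Theorem 1 with zero penalty gives a local minimizer of $R^*$, and by (7) it has a nondegenerate normal limit. With probability tending to one, all its components exceed $1/n$ in absolute value. It is then a local minimizer of $Q$ that is not sparse. So (3) cannot replace (5) in the assertion about every minimizer.

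### 3.2 The condition on the link

Let $p=3$, $a=1$ and $\sigma=1$, and let $N$ satisfy (A6). Take independent observations with $X$ uniform on the unit ball and $\varepsilon\sim N(0,1)$ independent of $X$. Put

$$\ell_1(x)=\frac{x_1+x_3}{\sqrt2},\qquad \ell_2(x)=\frac{x_1-x_3}{\sqrt2},\qquad h=\ell_1^2\ell_2-\frac{\ell_2^3}{3},\qquad m=\ell_1+h.$$

Here $F(v)=1/2+(3v-v^3)/4$, and every $U_\theta$ is uniform. Given $X'\beta=v$, the vector $X-v\beta$ is symmetric with covariance $(1-v^2)(I-\beta\beta')/4$. Since $h$ is a homogeneous harmonic cubic,

$$E(Y|X'\beta=v)=\ell_1(\beta)v+h(\beta)\frac{7v^3-3v}{4},\qquad R(\theta)=EY^2-\frac{\ell_1(\beta)^2}{5}-\frac{h(\beta)^2}{30}. \tag{9}$$

On the unit sphere $h^2\le\ell_2^2\le1-\ell_1^2$. So $R(\theta)-R(\theta_0)\ge[1-\ell_1(\beta)^2]/6$ for $\theta_0=(1/\sqrt2,0)'$, and (A1)–(A6) hold with any $c_0>1/\sqrt2$. By (9),

$$\gamma_\theta(u)=\kappa(\theta)F^{-1}(u)+7h(\beta)(1/2-u),\qquad \kappa(\theta)=\ell_1(\beta)+9h(\beta)/2,$$

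and $\partial\kappa^2/\partial\theta_1=9\sqrt2$ at $\theta_0$.

Let $\Pi$ be the $L^2[0,1]$ projection onto the splines, and put $D_N=\int_0^1(F^{-1}-\Pi F^{-1})^2$. Near zero, $F^{-1}(u)=-1+2\sqrt{u/3}+O(u)$. Since $\sqrt u$ is not a polynomial, rescaling the first knot interval gives $D_N\ge c_1N^{-2}$ for some $c_1>0$ and all large $N$.

Use (8) with $g_\theta=\Pi\gamma_\theta$. Then $Ez=0$ and $E\tilde e_\theta^2=R(\theta)+D_N\kappa(\theta)^2$ for all $\theta$. The function $F^{-1}$ is Hölder of order $1/2$, and $\Pi$ is bounded in the supremum norm uniformly in $N$ (de Boor 1976). Hence $\|g_\theta-\gamma_\theta\|_\infty=O(N^{-1/2})$. Markov's polynomial inequality on each knot interval then bounds the first two derivatives of $g_\theta$ by $O(N^{1/2})$ and $O(N^{3/2})$.

Lemma 1 of the Appendix therefore applies to $B_j\tilde e$, $N^{-1}\partial(B_j\tilde e)$ and $N^{-1}\partial(\tilde e^2)$. The bounds (11) and (12) hold as before, and uniformly in $\theta$,

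$$\nabla R^*=\nabla R+D_N\nabla\kappa^2+O_p\big(\sqrt{N/n}\,\log n\big).$$

By (A6), both $\sqrt{N/n}\log n$ and $n^{-1/2}$ are $o(N^{-2})$. So at any $\hat\theta=\theta_0+O_p(n^{-1/2})$ we have $\partial R^*/\partial\theta_1>0$ with probability tending to one. The SCAD and hard thresholding penalties with $\lambda_n\to0$ are eventually constant near $\theta_{01}$. Thus $Q$ has no $\sqrt n$-consistent local minimizer, and both theorems fail under (A1)–(A6) alone. The same conclusion holds for the unpenalized criterion.

## 4 Conclusion

Under (A1)–(A7), identity (8) shows that the spline score equals a parametric score up to $o_p(n^{-1/2})$. For penalties satisfying the stated conditions, consistency then takes one inequality and the oracle properties take one first-order equation. Without (A7), the transformation $F$ can create a boundary bias larger than $n^{-1/2}$. It would be useful to know whether knots concentrated near the endpoints remove this bias.

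## Appendix

Throughout, $C$ and $c_1$ are positive constants that may change from line to line, and $\partial$ is any partial derivative in $\theta$. We use three standard tools.

**B splines** (de Boor 1978). Each $B_j$ is nonnegative and supported on an interval $I_j$ of length at most $r/N$. There are $\tau_j\in I_j$ with $\sum_jB_j(u)=1$ and $\sum_j\tau_jB_j(u)=u$. The derivative $\dot B_j$ is bounded by $CN$ and is $CN^2$-Lipschitz. Also $\int_0^1(w'B)^2\ge c_1\|w\|^2/N$.

**Bernstein's inequality** (Merlevède et al. 2009, Theorem 2). Let $\{Z_i\}$ be stationary, centered and geometrically strongly mixing, with $|Z_i|\le M$. Put $\nu^2=\sum_{k=-\infty}^\infty|\operatorname{Cov}(Z_0,Z_k)|$. Then for $n\ge2$ and $x>0$, with $c_1$ depending only on the mixing rate,

$$P\Big(\Big|\sum_{i=1}^nZ_i\Big|\ge x\Big)\le2\exp\Big(-\frac{c_1x^2}{n\nu^2+M^2+xM\log^2n}\Big).$$

**Central limit theorem** (Ibragimov 1962). If boundedness is replaced by $E|Z_0|^3<\infty$, then $n^{-1/2}\sum_{i=1}^nZ_i\to_dN(0,\sum_k\operatorname{Cov}(Z_0,Z_k))$.

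We also need two facts about $U_\theta$. First, $F$ is the distribution function of $X'\beta$ when $X$ is uniform on the ball. So by (A2) the density of $U_\theta$ lies between $c_1$ and $C$. Second, the first two $\theta$-derivatives of $U_\theta$ are bounded and uniformly continuous in $(\theta,X)$. For $p\ge3$ this holds because $F$ is $C^2$. For $p=2$, the singularity of $\ddot F$ is cancelled by the factor $(X'\partial\beta)^2$, which is at most $C[a^2-(X'\beta)^2]$ because $\partial\beta\perp\beta$.

**Lemma 1** *Assume (A2)–(A6). For each $n$, consider at most $n$ families $f_\theta(X,Y)$, indexed by $\theta$ in a fixed ball, such that*

$$|f_\theta|\le C(1+|Y|),\qquad Ef_\theta^2\le C/N,\qquad |f_\theta-f_\vartheta|\le Cn(1+|Y|)\|\theta-\vartheta\|.$$

*Then $\max_f\sup_\theta|P_nf_\theta-Ef_\theta|=O_p(\eta_n)$, where $\eta_n=(nN)^{-1/2}\log n$.*

*Proof* Multiply each $f_\theta$ by $1\{|Y|\le n^{1/3}\}$. Since $E|Y|^3<\infty$, with probability tending to one no sample average changes. The means change by $O(n^{-2/3})=o(\eta_n)$. The truncated and centered variables are bounded by $M=Cn^{1/3}$, and

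$$\nu^2\le C/N+C\sum_{k\ge1}\min\{N^{-1},M^2\alpha(k)\}\le CN^{-1}\log n .$$

Take $x=Kn\eta_n$. By (A6), $M^2+xM\log^2n=o(n/N)$, so Bernstein's bound is at most $2n^{-c_1K^2}$ for large $n$. For large $K$, a union bound covers all the families and an $n^{-2}$-net of the ball. Moving $\theta$ to the net costs $O(n^{-2/3})=o(\eta_n)$. □

*Proof of Proposition 1* All bounds are uniform in $\theta\in\Theta$, and $B_j$ stands for $B_j(U_\theta)$ inside averages.

In (8) take Schoenberg's spline $g_\theta(u)=\sum_j\gamma_\theta(\tau_j)B_j(u)$. Then $\tilde e=e+\Delta$ with $\Delta=(\gamma_\theta-g_\theta)(U_\theta)$. This approximation is local and reproduces linear functions. Subtracting from $\gamma_\theta$ its tangent line at $u$, and from $\partial\gamma_\theta$ its value at $u$, we obtain from (A7)

$$|\Delta|\le CN^{-2},\qquad|\partial\Delta|\le CN^{-1}. \tag{10}$$

The functions $B_jB_k$ and $B_j\tilde e$, and their derivatives divided by $N$, are bounded by $C(1+|Y|)1\{U_\theta\in I_j\}$. The function $\partial(\tilde e^2-e^2)$ is bounded by $C(1+|Y|)/N$. All of them are $CN^2(1+|Y|)$-Lipschitz in $\theta$, and $E(Y^2|X)$ is bounded. So Lemma 1 applies to all of them.

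The matrices $G$ and $\partial G$ have at most $2r-1$ nonzero entries in each row, so their norms are controlled by their largest entries. We have $EG\ge c_1N^{-1}I$, $E\partial(B_jB_k)=O(1)$ and $\eta_n=o(1/N)$. Lemma 1 therefore gives

$$\|G^{-1}\|=O_p(N),\qquad\|\partial G\|=O_p(1). \tag{11}$$

In particular, with probability tending to one, (8) holds on $\Theta$ and $R^*$ is $C^1$ there.

Since $E(e_\theta|U_\theta)=0$, we have $E(B_j\tilde e)=E(B_j\Delta)$ and $E(\tilde e^2-e^2)=E\Delta^2$ for every $\theta$. Differentiate these identities under the expectation and use (10). This shows that $B_j\tilde e$, $N^{-1}\partial(B_j\tilde e)$ and $\partial(\tilde e^2-e^2)$ have means $O(N^{-3})$. By Lemma 1 their sample averages are $O_p(\zeta_n)$, where $\zeta_n=\eta_n+N^{-3}$. By (A6), $\zeta_n=o(n^{-1/2})$. Hence

$$\partial P_n\tilde e^2-\partial L_n=o_p(n^{-1/2}),\qquad\|z\|=O_p(N^{1/2}\zeta_n),\qquad\|\partial z\|=O_p(N^{3/2}\zeta_n).$$

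With (11), this gives

$$\partial(z'G^{-1}z)=2(\partial z)'G^{-1}z-z'G^{-1}(\partial G)G^{-1}z=O_p(N^3\zeta_n^2)=o_p(n^{-1/2}), \tag{12}$$

because $N^3\zeta_n^2\le2N^2n^{-1}\log^2n+2N^{-3}$. Now (6) follows from (8).

Finally, $\nabla^2L_n(\theta_0)\to_pH$ by the ergodic theorem. By (A7), $\|\nabla^2L_n(\theta_0+t)-\nabla^2L_n(\theta_0)\|\le o(1)P_n(1+|Y|)$ for $\|t\|\le\delta_n$. Thus $\nabla L_n(\theta_0+t)=W_n+Ht+o_p(\|t\|)$. Here $W_n=P_n\psi$, with $E\psi=\nabla R(\theta_0)=0$ and $E\|\psi\|^3<\infty$. The central limit theorem, applied to linear combinations, and (6) yield (7). □

*Proof of Theorem 1* We must show that the distance from $\theta_0$ to the set of local minimizers is $O_p(\rho_n)$, and this may be checked along subsequences. If $\rho_n$ stays away from zero, any global minimizer will do. One exists with probability tending to one, because (11) does not use (A7) and makes $Q$ continuous on the whole parameter set.

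So let $\rho_n\to0$. By (P), we can choose $\delta_n\to0$ with $\delta_n/\rho_n\to\infty$ so slowly that $\ddot p_{\lambda_n}\to0$ uniformly within $\delta_n$ of each $|\theta_{0j}|$, $j\le s$. Let $\hat\theta=\theta_0+t$ minimize $Q$ over $\|t\|\le\delta_n$. Integrate (7), expand the first $s$ penalty terms and drop the others, which are nonnegative. This gives

$$0\ge Q(\hat\theta)-Q(\theta_0)\ge\tfrac12t'Ht-o_p(1)\|t\|^2-O_p(\rho_n)\|t\|.$$

Since $H$ is positive definite, $\|t\|=O_p(\rho_n)=o_p(\delta_n)$. With probability tending to one, $\hat\theta$ is therefore interior to the ball and is a local minimizer. □

*Proof of Theorem 2* Let $\hat\theta$ be a $\sqrt n$-consistent local minimizer. Each nonzero component satisfies

$$\frac{\partial R^*}{\partial\theta_j}(\hat\theta)+\dot p_{\lambda_n}(|\hat\theta_j|)\operatorname{sign}\hat\theta_j=0. \tag{13}$$

By (7), the first term is $O_p(n^{-1/2})=o_p(\lambda_n)$. For $j>s$ we have $\hat\theta_j=O_p(n^{-1/2})$. So under (5), the probability that $\hat\theta_j\ne0$ and (13) holds tends to zero. This proves (i).

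Whenever (i) holds, (7) and (P) turn the equations (13) for $j\le s$ into

$$V(\hat\theta_I-\theta_{0,I})+\mathbf b=-W_{n,I}+o_p(n^{-1/2}).$$

Since $\Sigma\to0$, this proves (ii).

It remains to find one sparse local minimizer when only (3) is assumed. The proof of Theorem 1, run in the subspace $\theta_{II}=0$, gives a $\sqrt n$-consistent local minimizer $\hat\theta$ of $Q$ on that subspace. By (7), $\nabla R^*(\hat\theta)=o_p(\lambda_n)$. By continuity and (3), with probability tending to one there is a box centered at $\hat\theta$ on which

$$|\partial R^*/\partial\theta_j|<c\lambda_n/2<\dot p_{\lambda_n}(|\theta_j|)\qquad\text{whenever } j>s\text{ and }\theta_j\ne0 .$$

The box may depend on $n$ and on the sample. On it, replacing $\theta_{II}$ by $0$ cannot increase $Q$. Hence $\hat\theta$ is a local minimizer in the full space. It satisfies (i), and therefore (ii). □
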